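\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Excitation Analysis of Sparse Adaptive Filters:\\ How Many Sinusoids Can Replace an Arbitrary Input Spectrum?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many sinusoids are needed to reproduce the output power of every $k$-sparse system with $N$ taps under a given input spectrum, up to a constant relative error and a polynomially small additive floor. For white input, $k\,\mathrm{polylog}\,N$ are known to suffice. We prove that for fixed $k$, $N^{o(1)}$ sinusoids from the band of the input suffice for every spectrum. For polylogarithmic $k$ almost all of this saving can disappear: for each $\delta>0$, some spectra need $N^{1-\delta}$ sinusoids when $k=(\log N)^{O(1/\delta^2)}$. Even for $k=36$, some spectra need more than any power of $\log N$. The results are applied to $l_0$-constrained RLS and to identification from in-band measurements.
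\end{abstract}
{\bf Index terms}--Sparse Systems, Persistent Excitation, Colored Input, Recursive Least Squares, Leverage Scores.

\section{Introduction}
Sparsity aware filters such as the $l_0$-RLS \cite{ET} are designed for systems in which only $k$ of the $N$ taps are nonzero. Das, Mukhopadhyay and Chakraborty \cite{DMC} analyze this filter for white input, approximating its gain matrix by a multiple of ${\bf R}^{-1}$, where ${\bf R}$ is the input autocorrelation matrix. Invertibility of ${\bf R}$ is the classical condition of persistent excitation, and it requires at least $N/2$ sinusoids \cite{Ljung}. A sparse filter ought to need fewer, since on $k$-sparse weights its cost involves only the $k\times k$ principal submatrices of ${\bf R}$. This paper asks how many sinusoids can reproduce all of those submatrices when the spectrum is arbitrary. The question arises whenever a sparse system can be probed only in the band where it is used, as with pilot tones under a spectral mask.

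For white input, the restricted isometry property of random Fourier samples gives $k\,\mathrm{polylog}\,N$ sinusoids \cite{CT,RV}. This extends to uniformly bounded Riesz systems \cite{DT}, and so to well conditioned ${\bf R}$. Without conditioning, bounds polynomial in $k$ on the underlying leverage scores are known for a single flat band \cite{CKPS,CP} and for Gaussian and Laplace densities \cite{EMM}. For the two-tap systems $1-z^a$ and frequencies on a grid, the question is one of Cayley graph sparsification, where polylogarithmic bounds hold for all weights \cite{HLMPZ}. We know of no earlier subpolynomial bound that covers all spectra and every fixed $k$.

These results suggest a bound polynomial in $k$ and $\log N$ for every spectrum. The worst case turns out to be quite different. With accuracy measured by \eqref{eq:sub} below, which allows a floor $N^{-C}$, we prove the following.
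\begin{itemize}
\item For fixed $k$ and $C$, every spectrum can be replaced by $N^{o(1)}$ of its own frequencies (Theorem 1).
\item For $k=(\log N)^{O(1/\delta^2)}$ and $C\ge5$, some spectra need $N^{1-\delta}$ sinusoids, even if these may lie outside the band (Theorem 2).
\item For $k=36$ and $C\ge5$, no power of $\log N$ suffices for all spectra (Theorem 3).
\end{itemize}
Section IV draws the consequences for identification. The $o(1)$ in Theorem 1 is not explicit, and we do not locate the transition between constant and polylogarithmic $k$.

The upper bound starts by applying the Balog--Szemer\'edi--Gowers theorem to a set of large Fourier coefficients, as in work on approximate duality \cite{BLZ,BDL}. That work continues with the polynomial Freiman--Ruzsa statement for groups of bounded torsion. We work in $\Z$ and instead use a dimension count, Lemma 1, built on the trace argument of Landau and Pollak \cite{LP}. We also borrow outlier removal from \cite{DV}, clustering of exponents from \cite{CKPS}, and sampling by leverage from \cite{CP}. Theorem 2 uses Behrend's spheres \cite{Beh}, which also underlie matching vector families in \cite{DGY}. Splitting their normal vectors into digits brings the exponent close to one. Theorem 3 uses Grolmusz's set systems \cite{Gro}.

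\section{Brief Review of the Sparse RLS Cost and of Excitation}
Let $d(n)={\bf x}^T(n){\bf w}_0+v(n)$, where ${\bf x}(n)=[x(n),\dots,x(n-N+1)]^T$ and $v(n)$ is noise. Sparse RLS filters seek a sparse ${\bf w}$ that makes
\begin{equation}\label{eq:cost}
\xi_n({\bf w})=\sum_{m\le n}\lambda^{n-m}\big(d(m)-{\bf x}^T(m){\bf w}\big)^2
\end{equation}
small, where $0<\lambda<1$. The excess mean square error of ${\bf w}$ is $({\bf w}-{\bf w}_0)^T{\bf R}({\bf w}-{\bf w}_0)$.

Put $\T=\mathbb R/\Z$ and $\chi_a(t)=e^{2\pi iat}$. A real stationary input of unit power has a \emph{spectrum} $\mu$, which is a symmetric probability measure on $\T$. Its autocorrelation matrix satisfies
\[
{\bf w}^T{\bf R}_\mu{\bf w}=\|p\|_\mu^2:=\int|p|^2d\mu,\qquad p=\sum_{a=0}^{N-1}w_a\chi_a .
\]
We write $\|p\|_2$ for the Lebesgue $L^2$ norm, which equals the Euclidean norm of the coefficients. Let $\cP_k$ be the set of polynomials with at most $k$ terms, complex coefficients, and exponents in $[0,N)$.

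A finite symmetric measure \emph{has $r$ tones} if it is carried by $r$ pairs $\pm t$. It is then the spectrum of a sum of $r$ sinusoids. By Carath\'eodory's theorem, $N$ tones always reproduce ${\bf R}_\mu$ exactly. We call a finite symmetric measure $\nu$ a \emph{$(k,\tau,C)$-substitute} for $\mu$ if
\begin{equation}\label{eq:sub}
\big|\,\|p\|_\nu^2-\|p\|_\mu^2\,\big|\le\tau\big(\|p\|_\mu^2+\eps\|p\|_2^2\big)\quad\text{for all }p\in\cP_k,\qquad \eps=N^{-C}.
\end{equation}
Real coefficients give the same notion, since for symmetric measures each quadratic form splits over the real and imaginary parts of the coefficients. If ${\bf R}_\mu\succeq\eps{\bf I}$, then \eqref{eq:sub} gives a purely relative error of at most $2\tau$.

Finally, the \emph{sparse leverage} of a frequency and the \emph{total leverage} of $\mu$ are
\[
s(t)=\sup_{0\ne p\in\cP_k}\frac{|p(t)|^2}{\|p\|_\mu^2+\eps\|p\|_2^2},\qquad \mathcal S=\int s\,d\mu .
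\]

\section{Excitation Analysis}
No assumption is made on the shape of the spectrum. Throughout, $N\ge2k$, logarithms are natural, and $mB$ is the $m$-fold sumset of $B$. We use three published results.
\begin{enumerate}
\item \emph{Balog--Szemer\'edi--Gowers} \cite{TV}. There is an absolute constant $c$ with the following property. If a finite set $B\subset\Z$ has at least $|B|^3/K$ solutions of $b_1-b_2=b_3-b_4$, then some $B'\subset B$ has $|B'|\ge(2K)^{-c}|B|$ and $|B'-B'|\le(2K)^c|B'|$.
\item \emph{Pl\"unnecke--Ruzsa} \cite{TV}. If $|B-B|\le K|B|$, then $|iB-jB|\le K^{i+j}|B|$.
\item \emph{Grolmusz} \cite{Gro}. Let $m$ be a product of $\ell\ge2$ distinct primes. There is $c>0$ such that for all large $h$, an $h$-element set has subsets $I_1,\dots,I_r$, with $r=\lfloor\exp(c(\log h)^\ell/(\log\log h)^{\ell-1})\rfloor$, for which $m$ divides $|I_i\cap I_j|$ exactly when $i=j$.
\end{enumerate}

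\subsection{Upper Bound for Fixed Sparsity}
\begin{theorem}
For every $k\ge1$ and $C,\delta>0$ there is a constant $c=c(k,C,\delta)$ such that the following hold for every $N$ and every spectrum $\mu$.
\begin{enumerate}
\item[(a)] The total leverage satisfies $\mathcal S\le cN^\delta$.
\item[(b)] For $0<\tau<1$, $\mu$ has a $(k,\tau,C)$-substitute with at most $c\tau^{-2}N^\delta$ tones, all in the support of $\mu$.
\end{enumerate}
\end{theorem}

The shift structure of the taps is essential here. If the $\chi_a$ were replaced by the indicators of $N$ equally likely points, the total leverage would be of order $N$ already for $k=1$ and $C\ge1$.

The proof needs some notation and two lemmas, in which $\mu$ is any probability measure, symmetric or not. A \emph{probe} on a finite nonempty set $B\subset\Z$ is a polynomial
\[
u=|B|^{-1}\sum_{b\in B}\omega_b\chi_b,\qquad|\omega_b|=1 .
\]
Thus $|u|\le1$ and $\|u\|_2^2=1/|B|$. For finite $S\subset\Z$, let ${\bf e}_S(t)$ be the column $(\chi_a(t))_{a\in S}$. For $E\subset\T$, put
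\[
{\bf\Gamma}(S,E)=\int_E{\bf e}_S{\bf e}_S^*\,d\mu,\qquad D(S,E)=\log\det\big({\bf I}+{\bf\Gamma}(S,E)/\eps\big).
\]
A polynomial with exponents in $S$ has the form $f={\bf c}^*{\bf e}_S$, and then $\int_E|f|^2d\mu={\bf c}^*{\bf\Gamma}(S,E){\bf c}$.

\begin{lemma}
Let $u$ be a probe on $B$ with $|u|\ge\eta>0$ on $E$. Let $m\ge1$ be an integer, let $g>0$, and put $U=S+mB$. The number of eigenvalues of ${\bf\Gamma}(S,E)$ larger than $g$ is at most
\[
\frac{2|U|}{\eta^2|B|}\Big(\frac{2|U|}{g}\Big)^{1/m}.
\]
\end{lemma}
\begin{proof}
Let $W$ be the space of polynomials given by the corresponding eigenvectors. Every nonzero $f\in W$ has $|f(t)|^2>g\|f\|_2^2$ at some $t\in E$, because $\mu(E)\le1$. The product $F=fu^m$ has exponents in $U$, so $|F(t)|^2\le|U|\,\|F\|_2^2$. Hence
\[
\|F\|_2^2\ge\eta^{2m}g\|f\|_2^2/|U| .
\]
Put $\rho=\eta\,(g/(2|U|))^{1/(2m)}$ and $\Omega=\{|u|\ge\rho\}$. The Lebesgue measure of $\Omega$ is at most $1/(\rho^2|B|)$, and
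\[
\int_{\T\setminus\Omega}|F|^2dt\le\rho^{2m}\|f\|_2^2\le\tfrac12\|F\|_2^2 .
\]
Let $(F_i)$ be a Lebesgue orthonormal basis of $u^mW$, a space of the same dimension as $W$. Bessel's inequality gives $\sum_i|F_i(t)|^2\le|U|$. Integrating over $\Omega$ yields $\frac12\dim W\le|U|/(\rho^2|B|)$.
\end{proof}

The threshold $g$ enters only through its $m$-th root. This is what allows polynomial precision at a subpolynomial price.

\begin{lemma}
Fix $k,C,\delta$. For all large $N$, every finitely supported probability measure $\mu$ has a set of atoms of mass at least $N^{-\delta}$ on which $s(t)\le N^\delta$.
\end{lemma}
\begin{proof}
Suppose there is a sequence of counterexamples with $N\to\infty$. Call a quantity \emph{negligible} if it is at most $N^{o(1)}$ along the sequence.

\emph{Step 1: an extremal probe.} Say that a probe $u$ on $B$ has size $|B|$, and that it has cost at most $\kappa\ge1$ if
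\[
B\subset[-\kappa N,\kappa N],\qquad\int|u|\,d\mu\ge1/\kappa .
\]
Let $M(\kappa)$ be the largest size at cost at most $\kappa$. It is nondecreasing, and $1\le M(\kappa)\le3\kappa N$. Pass to a subsequence on which $\log M(N^\sigma)/\log N$ has a limit $\beta(\sigma)$ for every rational $\sigma>0$. Put $\beta=\inf_\sigma\beta(\sigma)$.

Every sequence of probes of negligible cost has size at most $N^{\beta+o(1)}$. Letting $\sigma\to0$ slowly enough gives probes $u_0$, on sets $B_0$, of negligible cost $\kappa$ and size at least $N^{\beta-o(1)}$. Therefore
\begin{equation}\label{eq:ext}
\text{every probe of negligible cost has size at most }N^{o(1)}|B_0| .
\end{equation}

\emph{Step 2: a probe with small sumsets.} Put $\eta=1/\kappa$. Choose $\phi$ with $|\phi|=1$ and $\phi u_0=|u_0|$, and let $c_b=\int\phi\chi_b\,d\mu$. The average of $|c_b|$ over $B_0$ is at least $\eta$. So $B_1=\{b\in B_0:|c_b|\ge\eta/2\}$ has at least $\eta|B_0|/2$ elements. With the phases $\overline{c_b}/|c_b|$, every nonempty subset of $B_1$ carries a probe $u$ with
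\begin{equation}\label{eq:bias}
\int|u|\,d\mu\ge\int\phi u\,d\mu\ge\eta/2 .
\end{equation}

For $B_1$ itself this gives $\int|u|^2d\mu\ge\eta^2/4$. Put $\alpha=\eta^2/8$ and expand the square. At least $\alpha|B_1|^2$ pairs from $B_1$ must have their difference in
\[
\Sigma=\Big\{a\in B_1-B_1:\ \Big|\int\chi_a\,d\mu\Big|\ge\alpha\Big\}.
\]
With aligned phases, $\Sigma$ carries a probe of cost at most $\max(2\kappa,1/\alpha)$. So $|\Sigma|/|B_1|$ is negligible by \eqref{eq:ext}. By Cauchy--Schwarz, $B_1$ has at least $\alpha^2|B_1|^4/|\Sigma|\ge N^{-o(1)}|B_1|^3$ solutions of $b_1-b_2=b_3-b_4$.

The Balog--Szemer\'edi--Gowers theorem now gives $B\subset B_1$ for which $|B_0|/|B|$ and $|B-B|/|B|$ are negligible. From here on, $u$ is the probe on $B$ from \eqref{eq:bias}, and $E$ is the set of atoms with $|u|\ge\eta/4$. Since $|u|\le1$, we have $\mu(E)\ge\eta/4$.

\emph{Step 3: nested sets of lags and of atoms.} Put $\theta=1/(2k)$, $S_0=\{0\}$ and $E_{-1}=E$. For $j=0,\dots,2k-2$, proceed as follows, writing ${\bf e}={\bf e}_{S_j}$ and
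\[
T_j=2\big(1+D(S_j,E)\big)/\mu(E_{j-1}).
\]
Start with $E'=E_{j-1}$, and let ${\bf G}={\bf\Gamma}(S_j,E')+\eps{\bf I}$. While some $t\in E'$ has ${\bf e}(t)^*{\bf G}^{-1}{\bf e}(t)>T_j$, delete it and update ${\bf G}$. A deletion multiplies $\det{\bf G}$ by
\[
1-\mu(\{t\})\,{\bf e}(t)^*{\bf G}^{-1}{\bf e}(t)\le\exp(-\mu(\{t\})T_j).
\]
The number $\log\det({\bf G}/\eps)$ starts at most at $D(S_j,E)$ and stays nonnegative. So the deleted mass is at most $\mu(E_{j-1})/2$.

Call the final set $E_j$ and the final matrix ${\bf G}_j$. Then $\mu(E_j)\ge2^{-j-3}\eta$. Define
\[
\langle f,f'\rangle_j=\int_{E_j}f\overline{f'}\,d\mu+\eps\int_\T f\overline{f'}\,dt ,
\]
with norm $\|\cdot\|_{(j)}$. For $f$ with exponents in $S_j$, Cauchy--Schwarz gives
\begin{equation}\label{eq:point}
|f(t)|^2\le T_j\|f\|_{(j)}^2\qquad(t\in E_j).
\end{equation}

Next put
\[
{\bf J}_a={\bf G}_j^{-1/2}\Big(\int_{E_j}\chi_a\,{\bf e}{\bf e}^*d\mu\Big){\bf G}_j^{-1/2},\qquad
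\Sigma_j=\{a:\ |a|<N,\ \|{\bf J}_a\|>\theta\},
\]
and $S_{j+1}=(S_j+S_j)\cup\Sigma_j$. The sets $S_j$ increase, and they are symmetric because ${\bf J}_{-a}={\bf J}_a^*$. If $f,f'$ have exponents in $S_j$, then
\begin{equation}\label{eq:orth}
|\langle\chi_af,f'\rangle_j|\le\theta\|f\|_{(j)}\|f'\|_{(j)}\qquad(|a|<N,\ a\notin S_{j+1}).
\end{equation}
Indeed, the Lebesgue term vanishes since $a\notin S_j-S_j$, and the other term is controlled by $\|{\bf J}_a\|$.

\emph{Step 4: every $T_j$ is negligible.} We show by induction that
\begin{equation}\label{eq:cover}
S_j\subset Y_j+2^jB-2^jB\quad\text{for a set $Y_j$ of negligible size.}
\end{equation}
This holds with $Y_0=\{0\}$. Assume it for $j$, fix $m$, and let $U=S_j+mB$. By Pl\"unnecke--Ruzsa, $|U|/|B|$ is negligible. In particular, $|S_j|\le|U|\le N^2$ for large $N$.

Apply Lemma 1 with $g=\eps/|S_j|$. The eigenvalues that are at most $g$ contribute at most $1$ to $D(S_j,E)$ in total. Each of the others contributes at most $\log(1+|S_j|/\eps)$. Thus
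\[
D(S_j,E)\le N^{(C+4)/m+o(1)} .
\]
Since $m$ is arbitrary, $D(S_j,E)$ and $T_j$ are negligible.

Now choose a maximal $X\subset\Sigma_j$ whose translates $a+B$, $a\in X$, are disjoint. Then $\Sigma_j\subset X+B-B$. If $X$ is nonempty, put $y=|X|^{-1}\sum_{a\in X}\chi_a$. Passing to Frobenius norms,
\begin{align*}
\theta^2\le\frac1{|X|}\sum_{a\in X}\|{\bf J}_a\|_F^2
&=\iint_{E_j\times E_j}y(t-t')\,|{\bf e}(t)^*{\bf G}_j^{-1}{\bf e}(t')|^2\,d\mu(t)\,d\mu(t')\\
&\le T_j^2\iint_{E_j\times E_j}|y(t-t')|\,d\mu(t)\,d\mu(t').
\end{align*}
So some $t'$ has $\int_{E_j}|y(t-t')|\,d\mu(t)\ge\theta^2/T_j^2$.

By disjointness, $u(t)y(t-t')$ is a probe of size $|B||X|$. Its exponents lie in $[-(\kappa+1)N,(\kappa+1)N]$, and its modulus has $\mu$-integral at least $\eta\theta^2/(4T_j^2)$. Its cost is therefore negligible, and \eqref{eq:ext} shows that $|X|$ is negligible. Taking $Y_{j+1}=(Y_j+Y_j)\cup X$ proves \eqref{eq:cover} for $j+1$.

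\emph{Step 5: clustering the taps.} Let $0\ne p\in\cP_k$ have exponent set $F$. Start with $Z=F$ and $j=0$, so that $F\subset Z+S_j$. While distinct $z,z'\in Z$ have $z-z'\in S_{j+1}$, delete $z$ and increase $j$ by $2$. The inclusion persists, because
\[
z+S_j\subset z'+S_{j+1}+S_j\subset z'+S_{j+2}.
\]There are at most $k-1$ deletions, so we stop with $j\le2k-2$.

Write $p=\sum_{z\in Z}\chi_zf_z$, where each $f_z$ has exponents in $S_j$. By \eqref{eq:orth}, $\|p\|_{(j)}^2\ge\frac12\sum_z\|f_z\|_{(j)}^2$. By \eqref{eq:point}, every $t\in E_{2k-2}$ then satisfies
\[
|p(t)|^2\le kT_j\sum_z\|f_z\|_{(j)}^2\le2kT_j\big(\|p\|_\mu^2+\eps\|p\|_2^2\big).
\]
Hence $s\le2k\max_jT_j$ on $E_{2k-2}$. This bound and $1/\mu(E_{2k-2})$ are both negligible, which contradicts the choice of the sequence.
\end{proof}

\begin{proof}[Proof of Theorem 1]
For a $k$-element set $F$ of exponents in $[0,N)$, put ${\bf G}_F={\bf\Gamma}(F,\T)+\eps{\bf I}$. Then
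\[
s(t)=\max_F{\bf e}_F(t)^*{\bf G}_F^{-1}{\bf e}_F(t).
\]
So $s$ is positive, continuous and at most $k/\eps$. It depends on $\mu$ only through the moments $\int\chi_a\,d\mu$ with $|a|<N$.

(a) By Carath\'eodory's theorem, some finitely supported probability measure has the same moments and the same integral of $s$. We may therefore take $\mu$ finitely supported. We may also take $N$ large, since $\mathcal S\le kN^C$.

Remove atoms in rounds. Suppose the remaining atoms have mass $\pi\le1$, and let $\mu'$ be their normalized measure. Lemma 2 gives a set of $\mu'$-mass at least $N^{-\delta}$ on which, for all $p\in\cP_k$,
\[
|p(t)|^2\le N^\delta\big(\|p\|_{\mu'}^2+\eps\|p\|_2^2\big)\le\frac{N^\delta}{\pi}\big(\|p\|_\mu^2+\eps\|p\|_2^2\big).
\]
This set contributes at most $N^\delta$ to $\mathcal S$. Remove it. After $\lceil CN^\delta\log N\rceil$ rounds the remaining mass is at most $\eps$, and it contributes at most $k$. Thus $\mathcal S=O(N^{2\delta}\log N)$. Since $\delta$ is arbitrary, (a) follows.

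(b) Draw $t_1,\dots,t_r$ independently from $s\,d\mu/\mathcal S$. Let $\nu_0$ place mass $\mathcal S/(rs(t_i))$ at each $t_i$. For each $F$, the matrices
\[
\frac{\mathcal S}{s(t_i)}\,{\bf G}_F^{-1/2}{\bf e}_F(t_i){\bf e}_F(t_i)^*{\bf G}_F^{-1/2}
\]
have norm at most $\mathcal S$ and mean ${\bf G}_F^{-1/2}{\bf\Gamma}(F,\T){\bf G}_F^{-1/2}$. Apply Hoeffding's inequality to the real and imaginary parts of their entries, with deviation $\tau/(2k)$. Except with probability
\[
4k^2N^k\exp\big(-r\tau^2/(8k^2\mathcal S^2)\big),
\]
all the sample means are within $\tau$ of their expectations in operator norm. This is \eqref{eq:sub} for $\nu_0$.

The failure probability is at most $1/10$ for some $r=O(k^3\mathcal S^2\tau^{-2}\log N)$. Symmetrizing $\nu_0$ leaves $\|p\|_{\nu_0}$ unchanged for real coefficients, so it gives a substitute. Part (a), with $\delta/3$ in place of $\delta$, completes the proof.
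\end{proof}

\subsection{Lower Bound for Polylogarithmic Sparsity}
\begin{theorem}
Fix an integer $\ell\ge1$, and let $k=\lfloor(\log N)^{2\ell(\ell+4)}\rfloor$. For all large $N$ there is a spectrum for which every $(k,\frac12,5)$-substitute has at least
\[
N^{\ell/(\ell+2)-o(1)}
\]
tones, wherever on $\T$ these are placed.
\end{theorem}

Increasing $C$ only strengthens \eqref{eq:sub}, so the bound holds for all $C\ge5$. The proof constructs a band in which each frequency can be isolated by a sparse system. The next lemma shows that this is enough.

\begin{lemma}
Let $\mu$ be uniform on a symmetric set $A$ of $M$ points, with $1024<M\le N$. Let $p_1,\dots,p_r$ have at most $K$ terms each, exponents in $[0,N/2)$, and coefficients of $l_1$ norm at most $1$. Suppose that
\[
\max_A|p_i|\ge\tfrac12,\qquad\max_A|p_ip_j|\le M^{-3}\quad(i\ne j).
\]
Then every $(K^2,\frac12,5)$-substitute for $\mu$ has at least $r/2$ tones.
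\end{lemma}
\begin{proof}
The hypotheses imply $r\le M$. Suppose a substitute $\nu$ is carried by fewer than $r$ points. Applying \eqref{eq:sub} to $1$ and to $p_i$ gives $\nu(\T)\le2$ and
\[
\|p_i\|_\nu^2\ge\frac1{8M}-\frac{N^{-5}}2\ge\frac1{16M}.
\]
So each $i$ has an atom $t$ with $\nu(\{t\})|p_i(t)|^2\ge1/(16M^2)$. Two distinct indices $i,j$ share such an atom. Since $\nu(\{t\})\le2$, they satisfy $\|p_ip_j\|_\nu^2\ge1/(512M^4)$.

On the other hand, $p_ip_j\in\cP_{K^2}$ and $\|p_ip_j\|_2\le1$. So \eqref{eq:sub} gives $\|p_ip_j\|_\nu^2\le2M^{-5}$. This contradicts $M>1024$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Put $h=\lceil3\log_2N\rceil$. For an integer $d$, put $q=d^\ell$ and $L=8d^2q$. Take the largest $d$ with $8\ell hL^{d+1}<N$. For large $N$,
\[
d\le\log N,\qquad\log N=(1+o(1))(\ell+2)\,d\log d .
\]
The squared lengths of the integer vectors in $(-q,q)^d$ take at most $dq^2$ values. Hence some sphere centered at the origin contains a symmetric set $X$ of these vectors with
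\[
M:=|X|\ge q^{d-2}/d=N^{\ell/(\ell+2)-o(1)} .
\]

Write each ${\bf x}\in X$ as $\sum_{j<\ell}d^j{\bf x}^{(j)}$, with integer digit vectors ${\bf x}^{(j)}\in(-d,d)^d$. For ${\bf y}\in X$ other than ${\bf x}$, we have $\langle{\bf x},{\bf x}-{\bf y}\rangle=\|{\bf x}-{\bf y}\|^2/2>0$. Therefore
\begin{equation}\label{eq:digit}
\langle{\bf x}^{(j)},{\bf y}-{\bf x}\rangle\ne0\quad\text{for some }j<\ell .
\end{equation}

Encode integer vectors as lags and as frequencies by the linear maps
\[
a({\bf u})=\sum_{i=0}^{d-1}u_iL^i,\qquad t({\bf z})=\sum_{i=0}^{d-1}z_iL^{-i-1}.
\]
Suppose that $|u_i|<d$ and $|z_i|<2q$ for all $i$. In the product $a({\bf u})t({\bf z})$, the terms $u_iz_{i'}L^{i-i'-1}$ with $i>i'$ are integers. Thus
\[
a({\bf u})t({\bf z})\equiv\frac{\langle{\bf u},{\bf z}\rangle+\rho}{L}\pmod1,\qquad
|\langle{\bf u},{\bf z}\rangle|\le\frac L4,\qquad|\rho|\le\frac L4\sum_{i\ge1}L^{-i}\le\frac12 .
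\]
If $\langle{\bf u},{\bf z}\rangle\ne0$, this number is at distance at least $1/(2L)$ from $\Z$.

Consider the window
\[
Q=\Big(\frac1{2L}\sum_{a=0}^{2L-1}\chi_a\Big)^h .
\]
It has at most $2Lh$ terms, and its coefficients are nonnegative with sum $1$. At distance at least $1/(2L)$ from $\Z$ the inner sum has modulus at most $L$, so $|Q|\le2^{-h}\le N^{-3}$ there. With $a_0=2\ell hL^{d+1}$, define
\[
p_{\bf x}(t)=\chi_{a_0}\big(t-t({\bf x})\big)\prod_{j<\ell}Q\Big(a({\bf x}^{(j)})\big(t-t({\bf x})\big)\Big).
\]
By \eqref{eq:digit},
\begin{equation}\label{eq:needle}
p_{\bf x}(t({\bf x}))=1,\qquad|p_{\bf x}(t({\bf y}))|\le N^{-3}\quad({\bf y}\in X,\ {\bf y}\ne{\bf x}).
\end{equation}
In particular, $A=t(X)$ is a symmetric set of $M$ distinct points of $\T$, and $M\le L^d\le N$.

Since $|a({\bf x}^{(j)})|<L^d$, the exponents of $p_{\bf x}$ lie in $[0,2a_0]\subset[0,N/2)$. Its coefficients have $l_1$ norm at most $1$. It has at most $K=(2Lh)^\ell\le(\log N)^{\ell(\ell+4)}$ terms for large $N$. Lemma 3 applies with $r=M$.
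\end{proof}

\subsection{Lower Bound for Fixed Sparsity}
\begin{theorem}
Let $m$ be a product of $\ell\ge2$ distinct primes. There is $c>0$ such that, for all large $N$, some spectrum has no $(m^2,\frac12,5)$-substitute with fewer than
\[
\exp\Big(c\,\frac{(\log\log N)^\ell}{(\log\log\log N)^{\ell-1}}\Big)
\]
tones. In particular, no power of $\log N$ suffices for $k=36$.
\end{theorem}
\begin{proof}
Take Grolmusz's sets $I_1,\dots,I_r\subset\{0,\dots,h-1\}$ with $h=\lfloor\sqrt{\log N}\rfloor$. Put $L=60mhr^3$ and
\[
a_i=\sum_{l\in I_i}L^l,\qquad t_j=\frac1m\sum_{l\in I_j}L^{-l}.
\]
Since $m$ divides $L$, the product $a_it_j$ is within $2h/(mL)$ of $|I_i\cap I_j|/m$ modulo $1$.

The polynomial $Q=m^{-1}\sum_{a=0}^{m-1}\chi_a$ equals $1$ at $0$ and vanishes at the other multiples of $1/m$ in $\T$. Its Lipschitz constant is at most $\pi m$. Hence $p_i(t)=Q(a_it)$ satisfies
\[
|p_i(\pm t_j)-\mathbf 1_{\{i=j\}}|\le2\pi h/L\le(2r)^{-3}.
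\]
Its exponents are smaller than $mL^h$, which is less than $N/2$ for large $N$. Apply Lemma 3 with $K=m$ and $A=\{\pm t_j:j\le r\}$, noting that $r\le|A|\le2r$.
\end{proof}

The same argument applies to any set system with this intersection property, with $\log N=O(h\log(hr))$. A bound of $\exp((\log N)^c)$ tones with $c<1/2$ for $k=36$ would therefore give $\log r=O(h^{c/(1-c)})$ for $m=6$. The best bound we know for such systems is $\log r=O(h/\log h)$, obtained from \cite{BDL} and \cite{GGMT}.

\section{Steady State Mean Square Performance}
Suppose that a filter is to operate under the spectrum $\mu$, and that training is confined to the support of $\mu$. Fix $k,C,\delta$. Let $\nu$ be a $(2k,\frac12,C)$-substitute from Theorem 1, with $r=O(N^\delta)$ tones. Train with a sum of $r$ sinusoids whose time averaged autocorrelation matrix is ${\bf R}_\nu$. In the steady state, the sum in \eqref{eq:cost} starts at $m=-\infty$. Let $\hat{\bf w}(n)$ minimize
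\begin{equation}\label{eq:l0}
(1-\lambda)\xi_n({\bf w})+\eps\|{\bf w}\|^2\qquad\text{subject to }\|{\bf w}\|_0\le k .
\end{equation}

\begin{theorem}
Let ${\bf w}_0$ be $k$-sparse, and let the noise be white Gaussian with variance $\sigma_v^2$. The cost \eqref{eq:l0} can be updated with $O(r^2)$ stored numbers and operations per sample. There is $\lambda_0<1$, depending only on $\nu$, such that for $\lambda_0\le\lambda<1$,
\[
\mathbb E\big[(\hat{\bf w}(n)-{\bf w}_0)^T{\bf R}_\mu(\hat{\bf w}(n)-{\bf w}_0)\big]\le192\,k(1-\lambda)\sigma_v^2\log N+16N^{-C}\|{\bf w}_0\|^2 .
\]
\end{theorem}
\begin{proof}
Write ${\bf x}(m)={\bf V}{\bf z}(m)$, where ${\bf V}$ is fixed and ${\bf z}(m)$ lists the at most $2r$ cosines and sines of the tones that are not identically zero. Up to a constant, $\xi_n$ is determined by
\[
{\bf\Psi}(n)=\sum_{m\le n}\lambda^{n-m}{\bf z}(m){\bf z}^T(m)\qquad\text{and}\qquad\sum_{m\le n}\lambda^{n-m}{\bf z}(m)d(m).
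\]
These are the statistics of an RLS filter of length at most $2r$, which proves the first claim.

Summing geometric series shows that $(1-\lambda){\bf\Psi}(n)$ tends to a positive diagonal matrix ${\bf\Psi}_0$ as $\lambda\to1$, uniformly in $n$. Also ${\bf V}{\bf\Psi}_0{\bf V}^T={\bf R}_\nu$. So for $\lambda$ close to $1$,
\[
{\bf\Phi}:=(1-\lambda){\bf V}{\bf\Psi}(n){\bf V}^T\succeq\tfrac12{\bf R}_\nu .
\]

The vector ${\bf g}=(1-\lambda)\sum_{m\le n}\lambda^{n-m}{\bf x}(m)v(m)$ is centered Gaussian, with covariance at most $(1-\lambda)\sigma_v^2{\bf\Phi}$. Let $\zeta$ be the supremum of ${\bf g}^T{\bf u}$ over $2k$-sparse ${\bf u}$ with ${\bf u}^T{\bf\Phi}{\bf u}\le1$. Then $\zeta^2$ is a maximum of at most $N^{2k}$ variables, each stochastically dominated by $(1-\lambda)\sigma_v^2Y$, where $Y$ is chi-squared with $2k$ degrees of freedom. Since $\mathbb Ee^{Y/4}=2^k$, Jensen's inequality gives
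\[
\mathbb E\zeta^2\le12k(1-\lambda)\sigma_v^2\log N .
\]

Put ${\bf\Delta}=\hat{\bf w}(n)-{\bf w}_0$. Comparing the costs of $\hat{\bf w}(n)$ and ${\bf w}_0$,
\[
{\bf\Delta}^T{\bf\Phi}{\bf\Delta}+\eps\|\hat{\bf w}(n)\|^2\le2\zeta({\bf\Delta}^T{\bf\Phi}{\bf\Delta})^{1/2}+\eps\|{\bf w}_0\|^2 .
\]
It follows that ${\bf\Delta}^T{\bf\Phi}{\bf\Delta}+\eps\|{\bf\Delta}\|^2\le4\zeta^2+4\eps\|{\bf w}_0\|^2$. Finally, \eqref{eq:sub} gives
\[
{\bf\Delta}^T{\bf R}_\mu{\bf\Delta}\le2{\bf\Delta}^T{\bf R}_\nu{\bf\Delta}+\eps\|{\bf\Delta}\|^2\le16\zeta^2+16\eps\|{\bf w}_0\|^2 .
\]
Taking expectations completes the proof.
\end{proof}

The first term is within a factor $O(\log N)$ of the classical value $k(1-\lambda)\sigma_v^2/2$ for an RLS filter that knows the support. No independence assumption is placed on the regressors. The theorem concerns the exact minimizer of \eqref{eq:l0} rather than the approximate recursion of \cite{ET,DMC}. Designing the tones and reading out this minimizer by enumeration each involve up to $N^{2k}$ supports, although neither is part of the per-sample update.

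The contrast between Theorems 1 and 2 persists for procedures that choose their frequencies adaptively. For a frequency response $H\in L^2(\mu)$, which may include modeling errors, put
\[
\mathrm{OPT}=\min_{p\in\cP_k}\big(\|H-p\|_\mu^2+\eps\|p\|_2^2\big).
\]
Call an estimate $\hat H$ \emph{successful} if $\|H-\hat H\|_\mu^2\le100\,\mathrm{OPT}$.

\begin{theorem}
\begin{enumerate}
\item[(a)] Fix $k,C,\delta$. For every spectrum $\mu$, there is a randomized procedure that evaluates $H$ at $O(N^\delta)$ points in the support of $\mu$ and, for each $H$, succeeds with probability at least $4/5$.
\item[(b)] Take $k$ and $\mu$ from the proof of Theorem 2, and let $C=5$. Any procedure that evaluates $H$ only in the support of $\mu$, and succeeds with probability at least $1/2$ for each $H$, needs $N^{\ell/(\ell+2)-o(1)}$ evaluations. This includes adaptive and randomized procedures.
\end{enumerate}
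\end{theorem}
\begin{proof}
(a) Draw $\nu_0$ as in the proof of Theorem 1, for sparsity $2k$ and $\tau=1/2$. Let $\hat H$ minimize $\|H-p\|_{\nu_0}^2+\eps\|p\|_2^2$ over $\cP_k$, and let $p^*$ attain $\mathrm{OPT}$. The sampled cost of $p^*$ has mean $\mathrm{OPT}$. So with probability at least $4/5$, that cost is at most $10\,\mathrm{OPT}$ and \eqref{eq:sub} holds.

On this event, $f=\hat H-p^*$ satisfies $\|f\|_{\nu_0}^2+\eps\|f\|_2^2\le40\,\mathrm{OPT}$. Hence $\|f\|_\mu^2\le80\,\mathrm{OPT}$. The claim follows from $(1+\sqrt{80})^2<100$.

(b) Let $H$ be the indicator of $t({\bf x})$, with ${\bf x}$ uniform in $X$. By \eqref{eq:needle}, $\mathrm{OPT}\le2N^{-5}$. Distinct indicators are at squared distance $2/M\ge2/N$, so for large $N$ a successful estimate determines ${\bf x}$. Every evaluation returns $0$ until $t({\bf x})$ is hit. Thus $r$ evaluations identify ${\bf x}$ with probability at most $(r+1)/M$, which forces $r\ge M/2-1$.
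\end{proof}

\end{document}
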